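\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\bm{1}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vh}{\bm{h}}
\newcommand{\hc}{\tilde{\bm{h}}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newtheorem{proposition}{Proposition}[section]

\title{Short Proofs of Majorant Optimality and Newton Descent for Nonnegative Matrix Factorization with the Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative Matrix Factorization (NMF) of count data is usually computed with Multiplicative Updates (MU), which minimize a separable majorant of the Kullback-Leibler (KL) loss. Lesens, Cohen and U\c{c}ar proved that no other separable majorant lies below that of MU, and went on to design a convergent Newton algorithm. We simplify the proofs of both results. The first follows from one sum over cyclic shifts. The second follows from a scalar bound on the logarithm, with no use of self-concordance or subgradients. The same bound shows that half a Newton step never increases the loss, even if the Newton subproblem is solved inexactly.
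\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) describes the columns of a data matrix $\mV\in\R_+^{M\times N}$ as additive mixtures of $R$ nonnegative components. When the data are Poisson counts, fitting this model by maximum likelihood amounts to solving
\begin{equation}\label{eq:nmf}
\min_{\mW\in\R_+^{M\times R},\ \mH\in\R_+^{R\times N}}\KL(\mV\Vert\mW\mH),\tag{NMF-KL}
\end{equation}
where the Kullback-Leibler (KL) divergence $\KL$ sums $x\log(x/y)-x+y$ over corresponding entries. This term is read as $y$ if $x=0$, and as $+\infty$ if $y=0<x$. Alternating algorithms freeze one factor, say $\mW$. Each column $\vv$ of $\mV$ then gives a convex problem
\begin{equation}\label{eq:nnkl}
\min_{\vh\in\R_+^R} f(\vh),\qquad f(\vh)=\KL(\vv\Vert\mW\vh),\tag{NNKL}
\end{equation}
which is handled through a surrogate of $f$ built at the current iterate.

The Multiplicative Updates (MU) of Lee and Seung \cite{LS} use a surrogate that lies above $f$ and is separable, that is, a sum of functions of one coordinate each. Lesens, Cohen and U\c{c}ar \cite[Proposition 3.2]{LCU} proved that this surrogate cannot be lowered without losing one of these two properties. This is their main theoretical result, and their reason for turning to a non-separable quadratic surrogate. They call the resulting Newton algorithm KL-HALS, and they obtain the convergence of its damped version from the theory of self-concordant functions \cite{NN,TKC}.

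Our contribution is a simpler proof of each result. For the optimality of MU, we keep the observation from \cite{LCU} that the majorant meets the loss along a ray, and conclude with a single rearrangement of a finite sum. For the Newton algorithm, we recover the descent guarantee, with the same constant, from an integral formula for $x-\log(1+x)$. This argument also gives a constant step size that is always safe, and a stationarity result. To our knowledge, the optimality of MU has had no proof other than the original one.

Section~\ref{sec:background} recalls the two surrogates and the existing arguments. Section~\ref{sec:results} states the results and explains the ideas behind them. The appendices contain the complete proofs, which use no result of \cite{LCU}.

\section{Background and related work}\label{sec:background}

\subsection{Notation}

Bold lowercase and uppercase letters stand for vectors and matrices, $\one$ is the all-ones vector and $\odot$ is the entry-wise product. We fix $\vv\in\R_+^M$, $\mW\in\R_+^{M\times R}$ and a current iterate $\hc\in\R_+^R$ with $f(\hc)<\infty$. Sums over $i$ run over the indices with $v_i>0$, for which $(\mW\hc)_i>0$. With $C=f(\hc)-\one^T\mW\hc$, the loss is
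\begin{equation}\label{eq:f}
f(\vh)=C+\one^T\mW\vh-\sum_i v_i\log\frac{(\mW\vh)_i}{(\mW\hc)_i}.
\end{equation}

\subsection{Majorization-minimization algorithms}

The MU algorithm \cite{LS} applies Jensen's inequality to each logarithm in \eqref{eq:f}, with weights $\alpha_{i,r}=W_{i,r}\tilde h_r/(\mW\hc)_i$ that sum to one over $r$. This gives the separable majorant
\begin{equation}\label{eq:U}
U(\vh)=C+\one^T\mW\vh-\sum_i v_i\sum_{r=1}^R\alpha_{i,r}\log\frac{h_r}{\tilde h_r},
\end{equation}
in which terms with $\alpha_{i,r}=0$ are omitted. It is the function written $\mathit{UB}_{\mathit{MU}}(\vh,\hc)$ in \cite{LCU}. Hien and Gillis \cite{HG} compare MU with other algorithms for \eqref{eq:nmf}, and Adly et al.\ \cite{ACC} construct a family of separable majorants for Poisson losses.

The optimality proof of Lesens et al.\ rests on two lemmas. The first uses the equality case of Jensen's inequality to show that $U=f$ on the ray through $\hc$. The second considers a nonpositive separable function that vanishes on the diagonal, and shows that its summands are constant by treating them one at a time.

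\subsection{Second-order algorithms}

Newton methods use the surrogate
\[
q(\vh)=f(\hc)+\nabla f(\hc)^T(\vh-\hc)+\tfrac12(\vh-\hc)^T\nabla^2f(\hc)(\vh-\hc).
\]
KL-HALS \cite{LCU} runs coordinate descent on $q$ over $\R_+^R$, starting at $\hc$, and then moves from $\hc$ towards the point $\vs$ that it finds. Its analysis takes $\vs$ to be an exact minimizer and has three ingredients: the self-concordance of $f$, the local upper-bound satisfied by self-concordant functions \cite{NN}, and a subgradient argument of Tran-Dinh et al.\ \cite{TKC}.

Descent has also been derived from quadratic bounds in other settings. Fessler and Erdo\u{g}an \cite{FE} built such bounds for the Poisson likelihood in emission tomography. Karimireddy et al.\ \cite{KSJ} proved that constant Newton steps converge when the Hessian varies by a bounded factor. Our half step is close in spirit to their work, and here the nonnegativity constraint supplies the one-sided control that is needed.

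\section{Short proofs for the two surrogates}\label{sec:results}

We treat the MU majorant in Section~\ref{sec:ub} and the Newton surrogate in Section~\ref{sec:cvg}.

\subsection{On separable upper-bounds}\label{sec:ub}

The following is the optimality result of \cite{LCU}. The functions $g_r$ may depend on $\hc$, and no regularity is required of them. We allow the value $+\infty$ because $f(\bm 0)=+\infty$ unless $\vv=\bm 0$.

\begin{proposition}\label{prop:tight}
Let $G(\vh)=\sum_{r=1}^R g_r(h_r)$ with $g_r:\R_+\to\R\cup\{+\infty\}$. If $f\le G\le U$ on $\R_+^R$, then $G=U$ on $\R_+^R$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:tight}.
\end{proof}

The idea is easiest to see for $R=2$ and positive vectors. Every point is a corner of an axis-parallel rectangle whose two adjacent corners lie on the ray through $\hc$. A separable function has the same sum on both pairs of opposite corners. The gap $U-G$ is nonnegative and vanishes on one pair, so it vanishes on the other. For general $R$, cyclic shifts take the place of the rectangle. The individual summands never have to be determined, and no auxiliary lemma is needed. The invariance of separable sums under such rearrangements is a standard tool in optimal transport, where it shows that splitting sets are cyclically monotone \cite{KP,DKW}.

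This argument, given in Appendix~\ref{app:pos}, replaces the whole original proof. That proof subtracts values of $U$ and rescales by $\hc$, so it implicitly deals with positive vectors. Since the statement also allows zero entries, we cover them in Appendix~\ref{app:zero}.

Proposition~\ref{prop:tight} says that $U$ is minimal. It cannot be strengthened to say that $U$ lies below every separable majorant that is tight at $\hc$. Take $\vv=(1)$, $\mW=(1\ \ 1)$ and $\hc=(1,1)$. Since $h_1+h_2\ge(1+h_1)\min(h_2,1)$, the separable function
\[
G(\vh)=h_1+h_2-1-\log(1+h_1)-\log\min(h_2,1)
\]
majorizes $f$ and equals it at $\hc$. Yet $G(4,1)=4-\log5<4-\log4=U(4,1)$.

\subsection{Convergence results}\label{sec:cvg}

Let $\omega(x)=x-\log(1+x)$ for $x>-1$. If $\vv\ne\bm0$, let $v_{\min}$ be its smallest positive entry.

\begin{proposition}\label{prop:descent}
Let $\vs\in\R_+^R$ and $\vd=\vs-\hc$.
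\begin{enumerate}
\item[(a)] It always holds that
\[
f\Big(\frac{\hc+\vs}{2}\Big)\le\frac{f(\hc)+q(\vs)}{2}.
\]
\item[(b)] Suppose that $\vv\ne\bm0$ and that $\vs$ minimizes $q$ over $\R_+^R$. With $\lambda=\sqrt{\vd^T\nabla^2f(\hc)\vd/v_{\min}}$,
\[
f\Big(\hc+\frac{\vd}{1+\lambda}\Big)\le f(\hc)-v_{\min}\,\omega(\lambda).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:descent}.
\end{proof}

Part (b) is exactly the guarantee that \cite{LCU} obtains by applying the general theorem of \cite{TKC} to $f/v_{\min}$. For a zero column $\vv$ the loss is linear and equal to $q$, so the step cannot increase it. Summing over columns, the loss of damped KL-HALS is nonincreasing. It is also nonnegative, so it converges, which is the convergence statement of \cite{LCU}.

Part (a) gives the same conclusion for the step $1/2$, and only needs $q(\vs)\le q(\hc)=f(\hc)$. Coordinate descent started at $\hc$ ensures this after any number of passes. The step $1/2$ is longer than $1/(1+\lambda)$ whenever $\lambda>1$, which addresses the question on larger descending steps raised in \cite{LCU}.

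The scalar estimates behind the proposition are classical. Entry-wise bounds on the logarithm appear in the analysis of Karmarkar's algorithm \cite{Kar}, and the bound $\omega(x)\le x^2$ for $x\ge-1/2$ is Lemma~1 of Cesa-Bianchi et al.\ \cite{CMS}.

Lesens et al.\ also discuss stationarity when the entries of the factors are kept above some $\epsilon>0$. They rely on the framework of Razaviyayn et al.\ \cite{RHL}, which requires a line search and strictly convex surrogates. Part (a) removes both requirements.

\begin{proposition}\label{prop:stat}
Let $\epsilon\ge0$ and consider \eqref{eq:nmf} under the constraints $\mW\ge\epsilon$, $\mH\ge\epsilon$. Start at a feasible point of finite loss and update the two factors in turn, each time moving halfway to an exact feasible minimizer of the second-order Taylor expansion in that factor. If the iterates are bounded, which is always the case for $\epsilon>0$, then all their limit points are stationary.
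\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:stat}.
\end{proof}

\section{Conclusion}

We have derived the optimality of the MU majorant from a sum over cyclic shifts, and the descent of damped KL-HALS from a bound on the logarithm. The second argument is specific to the KL loss, and this lets it use nonnegativity to justify a constant step. Two questions remain. One is how half steps compare in practice with the full steps favored by the experiments of \cite{LCU}. The other is whether Proposition~\ref{prop:stat} still holds with a fixed number of coordinate descent passes.

\appendix

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\subsection{Positive vectors}\label{app:pos}

For $\vt\in(0,\infty)^R$ let $\Delta(\vt)=U(\vt\odot\hc)-G(\vt\odot\hc)$. This function is finite, nonnegative and separable. For $t>0$, both \eqref{eq:f} and \eqref{eq:U} take the value $C+t\,\one^T\mW\hc-\|\vv\|_1\log t$ at $t\hc$, so $\Delta(t,\dots,t)=0$. With indices taken modulo $R$,
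\[
0\le\Delta(t_1,\dots,t_R)\le\sum_{k=1}^R\Delta(t_{k+1},\dots,t_{k+R})=\sum_{k=1}^R\Delta(t_k,\dots,t_k)=0.
\]
The two sums agree because $\Delta$ is separable and, in either sum, each coordinate runs once through $t_1,\dots,t_R$. Hence $G=U$ at every point $\vt\odot\hc$. When $\hc$ is positive, these points are all the positive vectors. \qed

\subsection{Zero entries}\label{app:zero}

Let $\vh\in\R_+^R$ be arbitrary, and allow $\hc$ to have zero entries. Take $\vt\in(0,\infty)^R$ and $\vy=\vt\odot\hc$, so that $G(\vy)=U(\vy)<\infty$ by Appendix~\ref{app:pos}. Let $\vz^r$ be the vector $t_r\hc$ with its $r$th entry $y_r$ replaced by $h_r$. Since $G$ is separable, lies above $f$ and equals $f$ at $t_r\hc$,
\begin{equation}\label{eq:exchange}
G(\vh)-U(\vy)=\sum_{r=1}^R\big(G(\vz^r)-G(t_r\hc)\big)\ge\sum_{r=1}^R\big(f(\vz^r)-f(t_r\hc)\big).
\end{equation}
Choose $t_r>h_r/\tilde h_r$ whenever $\tilde h_r>0$. For these $r$ we have $\vz^r\le t_r\hc$, so the logarithmic part of $f(\vz^r)-f(t_r\hc)$ is nonnegative and can be dropped. The linear parts add up to $\one^T\mW(\vh-\vy)$. Thus \eqref{eq:exchange} gives
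\[
G(\vh)\ge C+\one^T\mW\vh-\sum_iv_i\sum_{r:\,\tilde h_r>0}\alpha_{i,r}\log t_r-\sum_iv_i\sum_{r:\,\tilde h_r=0}\log\Big(1+\frac{W_{i,r}h_r}{t_r(\mW\hc)_i}\Big).
\]
Let $t_r$ decrease to $h_r/\tilde h_r$ where $\tilde h_r>0$, and let $t_r\to\infty$ elsewhere. The right-hand side tends to $U(\vh)$, whether this value is finite or not. Therefore $G(\vh)\ge U(\vh)$, and equality follows. \qed

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

Let $u_i=(\mW\vd)_i/(\mW\hc)_i$. By \eqref{eq:f}, we have $\nabla f(\hc)^T\vd=\one^T\mW\vd-\sum_iv_iu_i$ and $\vd^T\nabla^2f(\hc)\vd=\sum_iv_iu_i^2$. For a step $\gamma\in[0,1]$ with all $\gamma u_i>-1$, the same formula gives
\begin{equation}\label{eq:expansion}
f(\hc+\gamma\vd)=f(\hc)+\gamma\nabla f(\hc)^T\vd+\sum_iv_i\,\omega(\gamma u_i).
\end{equation}
Moreover, $\omega(0)=0$ and $\omega'(x)=x/(1+x)$, so
\begin{equation}\label{eq:omega}
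\omega(x)=x^2\int_0^1\frac{\tau\,d\tau}{1+\tau x}.
\end{equation}

\emph{Part (a).} Since $\mW\vs\ge0$, we have $u_i\ge-1$. For $x\ge-1/2$ the denominator in \eqref{eq:omega} is at least $1/2$, so $\omega(x)\le x^2$. Taking $\gamma=1/2$ in \eqref{eq:expansion},
\[
f(\hc+\vd/2)\le f(\hc)+\tfrac12\nabla f(\hc)^T\vd+\tfrac14\sum_iv_iu_i^2=\tfrac12\big(f(\hc)+q(\vs)\big).
\]

\emph{Part (b).} We have $\sum_iv_iu_i^2=v_{\min}\lambda^2$, and therefore $|u_i|\le\lambda$. The function $\gamma\mapsto q(\hc+\gamma\vd)$ attains its minimum over $[0,1]$ at $1$. Its derivative there is thus nonpositive, which reads $\nabla f(\hc)^T\vd\le-v_{\min}\lambda^2$. If $\lambda=0$, all $u_i$ vanish and \eqref{eq:expansion} gives the claim.

Otherwise let $\gamma=1/(1+\lambda)$ and $m=\gamma\lambda\in(0,1)$. The integral in \eqref{eq:omega} decreases with $x$, and $\gamma u_i\ge-m$. Hence $\omega(\gamma u_i)\le\omega(-m)\,u_i^2/\lambda^2$, and \eqref{eq:expansion} yields
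\[
\frac{f(\hc+\gamma\vd)-f(\hc)}{v_{\min}}\le-\lambda m+\omega(-m)=-(1+\lambda)m-\log(1-m)=-\lambda+\log(1+\lambda).
\]
The last expression is $-\omega(\lambda)$. \qed

\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}

We combine Proposition~\ref{prop:descent}(a) with the usual limit argument for majorization-minimization \cite{RHL}, and use the fact that there are only two blocks, in the spirit of \cite{GS}.

The updates are well defined. Indeed, in the notation of Appendix~\ref{app:descent},
\[
q(\vs)=C+\one^T\mW\vs+\sum_iv_i\big(u_i^2/2-u_i\big)\ge C-\|\vv\|_1/2,
\]
and a quadratic function that is bounded below on a nonempty polyhedron attains its minimum there \cite{FW}.

Write $X^k=(\mW^k,\mH^k)$ for the iterates, $\Phi$ for the loss, and $Q(\,\cdot\,;X)$ for its second-order expansion in $\mH$ at $X$. If $\mH$ is the factor updated at $X^k$, summing Proposition~\ref{prop:descent}(a) over the columns gives
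\begin{equation}\label{eq:mm}
\Phi(X^{k+1})\le\tfrac12\big(\Phi(X^k)+Q(\mS;X^k)\big)\qquad\text{for every }\mS\ge\epsilon.
\end{equation}
The symmetric inequality holds for $\mW$. Taking $\mS$ to be the current factor shows that $\Phi(X^k)$ is nonincreasing, so it has a limit $\Phi^*$. The entries of $\mW^k\mH^k$ are then bounded, and they stay away from zero wherever $V_{i,j}>0$. Thus $\Phi$ is smooth near every limit point and equals $\Phi^*$ at that point. If $\epsilon>0$ the factors are bounded as well, because $(\mW\mH)_{i,j}\ge\epsilon\max(W_{i,r},H_{r,j})$.

Let $X^*=(\mW^*,\mH^*)$ be a limit point. By symmetry, we may assume that it is the limit of a subsequence at which $\mH$ is updated. Passing to the limit in \eqref{eq:mm} gives $Q(\mS;X^*)\ge\Phi^*=Q(\mH^*;X^*)$ for every feasible $\mS$. The functions $Q(\,\cdot\,;X^*)$ and $\Phi(\mW^*,\cdot)$ have the same gradient at $\mH^*$, and the latter is convex. Hence $\mH^*$ minimizes $\Phi(\mW^*,\cdot)$.

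Along this subsequence, the previous iterates $X^{k-1}$ have the same factor $\mH$ as $X^k$, and $\mW$ is updated at them. By boundedness they have a limit point $(\mW',\mH^*)$. The argument above, applied to $\mW$, shows that $\mW'$ minimizes $\Phi(\cdot,\mH^*)$, with value $\Phi^*$. As $\Phi(\mW^*,\mH^*)=\Phi^*$, the matrix $\mW^*$ is a minimizer too. The first-order conditions for both factors therefore hold at $X^*$, so $X^*$ is stationary. \qed

\end{document}
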